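# A Short Convergence Proof for the Adaptive Stochastic Neural Model with Monotone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grossi's adaptive stochastic neural model (ASNM) alternates random updates of binary units with increases in the weights of violated constraints, and stops at a feasible state. Its main convergence theorem says that, for satisfiable constraints that are all monotone in the same direction, the probability of a violation at time $t$ tends to zero. We prove this in a few lines, with a geometric rate and for constraints of any arity. The only requirement on the update order is that each cycle visits all units with probability bounded away from zero.

Two supplements follow. If cycles have bounded expected length, the limit is still zero when the stop condition is removed. For independent set and vertex cover constraints, with all units visited in every cycle, we also bound the number of cycles polynomially at fixed gain.

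*Keywords:* Hopfield neural networks; Glauber dynamics; monotone pseudo-Boolean constraints; penalty methods; convergence.

## 1. Introduction

A stochastic Hopfield network can handle constraints by including them in its energy as weighted terms. In the ASNM algorithm [4, 5] the weights are learned during the run: after each cycle of updates, every violated constraint gains one unit of weight. The main theorem of Grossi [5, Theorem 1] states that, for monotone pair constraints, the number $Z(t)$ of violations at time $t$ satisfies

$$\lim_{t\to\infty}\Pr\{Z(t)>0\}=0. \tag{1}$$

The argument in [5] estimates the violation probability of each constraint, lets its weight tend to infinity, and sums over the constraints. The passage to the limit is delicate, because the weights are random and a weight grows only when its own constraint is violated. In fact the algorithm stops almost surely, so no weight diverges.

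Our proof does not follow the weights at all. If the constraints are non-increasing, the all-zero state is feasible, and *penalties can only push a unit towards zero*. Every cycle therefore has a fixed positive chance of ending in a feasible state, whatever has been learned before. This gives (1) at once.

Section 2 discusses earlier work, and Section 3 specifies the constraints. Section 4 defines the algorithm and proves (1) as Theorem 1. It then gives the two supplements, which show what the learning rule contributes and are not needed for Theorem 1. Section 5 contains two examples, and Section 6 concludes.

## 2. Related Works

The model was presented in [4], implemented in hardware in [6] and analyzed in [5]. Our comparison is with the proof in [5]; we know of no later one. A deterministic predecessor for maximum clique is due to Bertoni, Campadelli and Grossi [1]. They bound the number of networks constructed by the number of constraints times a degree parameter, and our count of weight increases in Section 4.2 is in the same spirit.

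Raising the weights of violated constraints is also the basis of Morris's breakout method [8]. Robini, Bresler and Magnin [9] study Metropolis chains with a prescribed divergent penalty sequence. Delacour [2] adapts Lagrange multipliers in a stochastic Ising machine and evaluates the method experimentally.

The principle behind Theorem 1 is classical: a process whose conditional chance of stopping at each stage is bounded below has a geometric tail [10, Sec. 10.11]. The closest use of it that we know is by Hoos [7], who showed that local search algorithms with random walk steps eventually solve every satisfiable formula. Our observation is that, in ASNM, monotonicity supplies such a lower bound uniformly over all weights, with no change to the algorithm.

## 3. Constrained Pseudo-Boolean Optimization

The task is to maximize or minimize $\sum_i x_i$ over $\mathbf x\in\{0,1\}^n$, subject to $m\ge1$ constraints $g_k(\mathbf x)=1$, where $g_k:\{0,1\}^n\to\{0,1\}$. A state is *feasible* if it satisfies all of them. Throughout, we assume:

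**(M)** No $g_k$ is identically zero, and the $g_k$ are either all non-increasing or all non-decreasing.

For example, independent sets are described by the constraints $\neg(x_i\wedge x_j)$ on the edges of a graph, and vertex covers by $x_i\vee x_j$. Cliques are independent sets of the complement graph.

Assumption (M) covers every feasible instance of [5]. There, a single Boolean function $g$ is applied to pairs of variables, and $\psi=\sum\gamma_{ij}\,g(x_i,x_j)$ is required to be monotone, with $\gamma_{ij}>0$. This forces $g$ to be monotone. Indeed, if $g(0,0)\ne g(1,1)$, then $g$ is monotone automatically. Otherwise $\psi(\mathbf 0)=\psi(\mathbf 1)$, so $\psi$ is constantly $0$ or constantly $\sum\gamma_{ij}$, and $g$ is constant.

## 4. The Model

Fix $\alpha>0$ and a gain $\beta>0$. Given positive integer weights $\gamma_k$, the energy is

$$E(\mathbf x)=\pm\alpha\sum_{i=1}^n x_i+\sum_{k=1}^m\gamma_k\,g_k(\mathbf x),$$

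with the plus sign for maximization and the minus sign for minimization. Write $\mathbf x^{i,b}$ for $\mathbf x$ with its $i$th coordinate set to $b$. The input of unit $i$ is $h_i=E(\mathbf x^{i,1})-E(\mathbf x^{i,0})$. An *update* of unit $i$ follows the Glauber rule [3]: using fresh randomness, it sets $x_i=1$ with probability

$$\phi_\beta(h_i)=\frac1{1+e^{-\beta h_i}},$$

and sets $x_i=0$ otherwise.

The initial state and weights are arbitrary. Cycle $t=1,2,\dots$ of ASNM has three steps.

1. Choose a finite list of units, and update them in that order.
2. Call the resulting state $\mathbf x(t)$, and let $Z(t)$ be the number of constraints it violates. Add $1$ to the weight of each of these constraints.
3. If $Z(t)=0$, stop. The state then stays fixed at all later times.

We make one assumption on the lists.

**(S)** There is $\rho>0$ such that, conditionally on the past, the list of each cycle contains every unit with probability at least $\rho$.

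One or more complete sweeps, in fixed or random order, give $\rho=1$. A list of $n$ or more independent uniform choices allows $\rho=n!/n^n$. Thus both the sequential and the random selection of [5] are included.

Replacing every $x_i$ by $1-x_i$ reverses the direction of monotonicity and the sign of every input. Since $\phi_\beta(-h)=1-\phi_\beta(h)$, it turns a run of ASNM into a run of ASNM with the same violations. **In all proofs we may therefore take the constraints to be non-increasing.** By (M), the state $\mathbf 0$ is then feasible.

### 4.1. *Convergence analysis*

**Theorem 1.** *Assume (M) and (S), and put $\delta=\rho\,(1+e^{\beta\alpha})^{-n}$. Then, for all $t\ge1$,*

$$\Pr\{Z(t)>0\}\le(1-\delta)^t .$$

*In particular, (1) holds and ASNM stops almost surely.*

**Proof.** Since the constraints are non-increasing,

$$h_i=\pm\alpha+\sum_k\gamma_k\big[g_k(\mathbf x^{i,1})-g_k(\mathbf x^{i,0})\big]\le\alpha. \tag{2}$$

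So every update outputs $0$ with probability at least $q=(1+e^{\beta\alpha})^{-1}$, whatever came before. Given the past and a list containing all units, the last updates of the $n$ units therefore all output $0$ with probability at least $q^n$, and the cycle then ends in the feasible state $\mathbf 0$. Hence each cycle ends in an infeasible state with conditional probability at most $1-\rho q^n=1-\delta$. The event $Z(t)>0$ requires this to happen $t$ times in a row. □

This completes the proof of the main theorem of [5]. The state $\mathbf 0$ serves only to bound the chance of stopping from below; the algorithm stops at the first feasible state that ends a cycle.

### 4.2. *Convergence without the stop condition*

One may also ask whether (1) holds when step 3 is deleted, so that the network can leave the feasible region again. Here the learning rule is needed.

Fix an integer $K\ge1$. Call a constraint *light* in a cycle if its weight during step 1 is less than $K$, and *heavy* otherwise. Let $A_t$ be the event that cycle $t$ is executed and ends with a light constraint violated.

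**Proposition 4.1.** *Let the constraints be non-increasing. With or without step 3:*

(a) *at most $mK$ of the events $A_1,A_2,\dots$ occur in any run;*

(b) *if a heavy constraint holds at $\mathbf x^{i,0}$ and fails at $\mathbf x^{i,1}$, then updating unit $i$ in state $\mathbf x$ outputs $1$ with probability at most $e^{\beta(\alpha-K)}$.*

**Proof.** Each occurrence of an $A_t$ raises a weight that is below $K$, which can happen at most $K$ times for each constraint. This proves (a). In (b), one term of the sum in (2) is at most $-K$ and none is positive. Thus $h_i\le\alpha-K$, and $\phi_\beta(h_i)\le e^{\beta h_i}$ gives the claim. □

**Theorem 2.** *Assume (M) and (S). Suppose that, conditionally on the past, each list has expected length at most a constant $L$. Then (1) also holds when step 3 is deleted.*

**Proof.** Put $p_t=\Pr\{Z(t)>0\}$. If $Z(t-1)=0$ and $Z(t)>0$, then either $A_t$ occurs or some update in cycle $t$ turns a heavy constraint from satisfied to violated. Such an update changes a $0$ into a $1$. By Proposition 4.1(b) and a union bound over the list, the second alternative has probability at most $Le^{\beta(\alpha-K)}$.

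If instead $Z(t-1)>0$, we use the one-cycle bound $1-\delta$ from the proof of Theorem 1. Together these give, for $t\ge2$,

$$p_t\le(1-\delta)\,p_{t-1}+\Pr(A_t)+Le^{\beta(\alpha-K)}.$$

By Proposition 4.1(a), $\sum_t\Pr(A_t)\le mK$, so $\Pr(A_t)\to0$. Taking upper limits yields $\delta\limsup_t p_t\le Le^{\beta(\alpha-K)}$. Now let $K\to\infty$. □

### 4.3. *Running time analysis*

The constant $\delta$ is exponentially small in $n$. For the graph problems tested in [5], the learning rule gives a much better estimate.

**Theorem 3.** *Suppose that the constraints are all of the form $\neg(x_i\wedge x_j)$, or all of the form $x_i\vee x_j$, with $i\neq j$. Suppose also that every list contains every unit. Put $K=\lceil\alpha+\beta^{-1}\ln(16m)\rceil$. Then ASNM, with its stop condition, satisfies*

$$\Pr\{Z(t)>0\}\le2^{-t}\quad\text{and}\quad\mathbf E[Z(t)]<1\qquad\text{for all } t\ge2mK.$$

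**Proof.** By symmetry, consider the constraints $\neg(x_i\wedge x_j)$. Let $B_s$ be the event that cycle $s$ is executed and ends with a heavy constraint violated.

Condition on the past and on the list of cycle $s$. Take a heavy constraint on $\{i,j\}$, labelled so that the last update of $i$ comes after that of $j$. It ends up violated only if this last update of $i$ finds $x_j=1$ and outputs $1$. By Proposition 4.1(b), summed over the heavy constraints, $B_s$ has conditional probability at most $me^{\beta(\alpha-K)}\le1/16$.

If $Z(t)>0$, then $A_s$ or $B_s$ occurs for every $s\le t$. By Proposition 4.1(a), at least $t-mK\ge t/2$ of the events $B_1,\dots,B_t$ occur. By successive conditioning, any specified $\lceil t/2\rceil$ of them occur together with probability at most $16^{-t/2}$. There are at most $2^t$ such choices, so

$$\Pr\{Z(t)>0\}\le2^t\,16^{-t/2}=2^{-t}.$$

Finally, $\mathbf E[Z(t)]\le m2^{-t}<1$, because $t\ge2m$. □

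For $\beta=1$ and $\alpha>1$, the threshold $2mK$ has the same order as the threshold $m(\alpha+\ln m)$ stated in [5, Theorem 2]. We do not recover that exact value.

## 5. Examples

Both examples use the maximization sign, $\beta=1$, initial weights $1$, and one sweep per cycle.

**Theorem 2 needs learning.** Take two units and the constraint $\neg(x_1\wedge x_2)$. Delete step 3 and freeze the weight. Every input is at least $\alpha-1$, so $\Pr\{Z(t)>0\}\ge\phi_1(\alpha-1)^2$ for all $t\ge1$.

**The time bound needs more than monotonicity.** Take four units, $\alpha=10$, and the constraints $\neg(x_1\vee x_2)$ and $\neg(x_3\vee x_4)$. All inputs in the first cycle are at least $9$. At the state $\mathbf 1$, all inputs equal $10$, whatever the weights. From any initial state, the first $88$ updates therefore all output $1$ with probability at least $1-88e^{-9}>0.98$. Hence $\mathbf E[Z(22)]>1.9$, although $22>m(\alpha+\ln m)$. So the threshold of [5, Theorem 2] does not hold for all monotone pair constraints. Theorems 1 and 2 above do apply to this instance.

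## 6. Conclusions

Under (M) and (S), the convergence of ASNM follows from the inequality $h_i\le\alpha$, which holds for all weights once the constraints are oriented to be non-increasing. The growth of the weights matters for the two further results: convergence without stopping, for cycles of bounded expected length, and fast termination on independent set and vertex cover constraints, for cycles that visit every unit. All three theorems concern feasibility; they make no claim about the quality of the solution returned.
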